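# Fast randomized congruence versus symmetric pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dense random multipliers are known to keep Gaussian elimination with no pivoting away from ill conditioned blocks. We prove this for a fast multiplier that also preserves symmetry. Our random $n\times n$ matrix $X$ has condition number at most 3 and is applied to a vector in $O(n\log^4n)$ flops. It uses an auxiliary matrix that is drawn once for each $n$ and is suitable with probability at least $1-n^{-9}$. Fix a suitable choice and any nonsingular real symmetric or Hermitian matrix $A$. With probability at least $1-\delta$, all leading blocks of $X^HAX$ have inverses of norm $O(n^2/\delta)\|A^{-1}\|$, and their exact Schur complements have norm $O(n^2/\delta)\|A\|$. For real congruences chosen independently of $A$, this order is optimal when $\delta$ is sufficiently small in terms of $n$. The upper bounds also hold for $AX$ with any nonsingular $A$.

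**2020 Math. Subject Classification:** 65F05, 65F35, 60B20

**Key Words:** Gaussian elimination, Symmetric indefinite matrices, Randomized preconditioning, Wegner estimate

## 1 Symmetric Elimination with No Pivoting

Gaussian elimination with no pivoting (*GENP*) factors a symmetric matrix at the cost of Cholesky's algorithm, but it can break down on a well conditioned indefinite input. The standard remedy combines interchanges with $2\times2$ pivots [BK77]. Baboulin, Becker, and Dongarra [BBD12] instead apply a random congruence built from Parker's butterfly matrices [P95], and support its stability by experiments. Can a fast random congruence provably replace pivoting for every nonsingular symmetric input?

For dense one-sided multipliers the basic estimate is due to Pan, Qian, and Zheng [PQZ09, Corollary 3.2]; see also [PQY15], [PZ17]. If $X$ is Gaussian and scaled to have norm about one, then the $k\times k$ leading block of $AX$ has a singular value below $y$ with probability $O(\sqrt{kn}\,y\|A^{-1}\|)$. The same paper asserts without proof that Gaussian congruence is also effective, and notes that its analysis does not cover structured multipliers.

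Later work treats Haar multipliers, which are also dense. Demmel, Grigori, and Rusciano [DGR23] use two independent ones. Urschel [U26] uses one and obtains entrywise growth $O(n^{3/2}\sqrt{\log n}/\delta)$ with probability $1-\delta$. Both methods destroy symmetry. The closest result that preserves it is due to Shah [S25, Proposition 3.3]. For a complex Haar unitary $Q$, he bounds the above probability for $Q^HAQ$ by $24k^3(n-1)y/\sigma_k(A)$, by a proof that needs the complex field. Additive regularization [SST06], [APSSS17], [CDDR26] is a different approach, since it changes the solution of the system.

We answer the question affirmatively. Our multiplier is $X=I+F^T\Theta F$, where $\Theta$ is a random diagonal matrix of order $O(n)$. The structured matrix $F$ is drawn once for each $n$, and with probability at least $1-n^{-9}$ it serves all inputs. Fix such an $F$. For every nonsingular real symmetric or Hermitian $A$, the leading blocks $M^{(k)}$ of $M=X^HAX$ and their Schur complements $S_k$ satisfy

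$$\mathbb P\{\|(M^{(k)})^{-1}\|\ge t\|A^{-1}\|\}\le\frac{Cn}{t},\qquad \mathbb P\{\|S_k\|\ge t\|A\|\}\le\frac{Cn}{t}\tag{1.1}$$

for all $t>0$ and an absolute constant $C$. The multiplier is real for real inputs, and forming $M$ takes $O(n^2\log^4n)$ flops. To our knowledge, no polynomial bound was previously known for a fast congruence.

We also prove (1.1) for $M=AX$ and any nonsingular $A$. A fast multiplier therefore attains the Gaussian estimate of [PQZ09] with no logarithmic loss, both for $k$ proportional to $n$ and after summation over $k$. For real congruences we show that the summed bound $O(n^2/t)$ has optimal order when $t$ is large in terms of $n$.

For a single block with $k=o(n)$ the Gaussian estimate remains sharper, and Shah's bound, unlike ours, allows singular inputs. Our estimates are normwise and concern exact arithmetic; they do not recover the entrywise exponent $3/2$. We have not optimized the constants, which are large.

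The proof counts eigenvalues by averaging over one parameter at a time. This idea is due to Wegner [W81], and Klopp [K95] adapted it to nonmonotone dependence. Here each parameter moves the spectrum across a given level at most twice, while the gradient of every eigenvalue has a large $\ell_1$ norm. The property of $F$ that ensures the latter is the stability condition of real phase retrieval [EM14], a relative of Kashin's theorem [K77].

Section 2 collects the tools. Section 3 proves the main estimate, and Section 4 applies it to elimination. Section 5 constructs $F$, and Section 6 gives the lower bounds.

## 2 Definitions and auxiliary facts

### 2.1 Blocks and Schur complements

$\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. The $j$th largest singular value of $M$ is $\sigma_j(M)$, and $\operatorname{cond}M=\|M\|\,\|M^{-1}\|$. The matrix of the moduli of the entries of $M$ is $|M|$.

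$M^{(k)}$ and $M_{(k)}$ are the leading and trailing $k\times k$ blocks of an $n\times n$ matrix $M$. The matrix is *strongly nonsingular* if all $M^{(k)}$ are nonsingular. We write $S_k=S(M^{(k)},M)$ for the Schur complement of $M^{(k)}$ in $M$, with $S_0=M$.

If $M$ is nonsingular, then $M^{(k)}$ is nonsingular exactly when $(M^{-1})_{(n-k)}$ is, and in that case

$$S_k^{-1}=(M^{-1})_{(n-k)}.\tag{2.1}$$

An undefined inverse or Schur complement is assigned norm $\infty$.

### 2.2 Eigenvalues along an analytic path

**Theorem 2.1.** *(Rellich; see [K80, Section II.6].) A Hermitian matrix that is a real analytic function on an open interval has real analytic eigenvalues $\lambda_a(t)$ and a corresponding real analytic orthonormal basis of eigenvectors $u_a(t)$.*

**Lemma 2.1.** *Let $B(t)$ be Hermitian and real analytic near $[0,1]$. Suppose that for every real $s$ the function $\det(B(t)-sI)$ either vanishes identically or has at most two zeros in $[0,1]$, counted with multiplicity. For an interval $\Delta$ of length $|\Delta|$, write*

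$$w(t)=\sum_{\lambda\in\Delta}\|P_\lambda B'(t)P_\lambda\|_*,$$

*where $\lambda$ runs over the distinct eigenvalues of $B(t)$ and $P_\lambda$ are the spectral projectors. Then $\int_0^1w(t)\,dt\le2|\Delta|$.*

*Proof.* Differentiating $Bu_a=\lambda_au_a$ gives

$$u_b^HB'u_a=\lambda_a'\delta_{ab}+(\lambda_a-\lambda_b)u_b^Hu_a'.$$

So every matrix $P_\lambda B'P_\lambda$ is diagonal in this basis, and $w(t)=\sum_a|\lambda_a'(t)|\,\mathbf 1\{\lambda_a(t)\in\Delta\}$.

A nonconstant $\lambda_a$ is piecewise strictly monotone. Hence $\int_0^1w\,dt=\int_\Delta\nu(s)\,ds$, where $\nu(s)$ counts the pairs $(a,t)$ with $\lambda_a$ nonconstant and $\lambda_a(t)=s$. Since $\det(B(t)-sI)=\prod_a(\lambda_a(t)-s)$, we have $\nu(s)\le2$ except at the finitely many values of the constant branches. $\square$

### 2.3 Gaussian random matrices

**Theorem 2.2.** *(See [DS01].) Let $u\ge0$.*

*a) If $f$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, then $\mathbb P\{f>\mathbb Ef+\kappa u\}\le e^{-u^2/2}$.*

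*b) If $\Gamma$ is an $n\times d$ standard Gaussian matrix, then $\mathbb P\{\|\Gamma\|>\sqrt n+\sqrt d+u\}\le e^{-u^2/2}$.*

**Theorem 2.3.** *(See [BBH23, Corollary 2.2 and Lemma 2.5].) Let $Z$ be a real $N\times n$ matrix with centered jointly Gaussian entries, $N\ge\max\{n,2\}$. Write $\sigma^2=\max\{\|\mathbb EZ^TZ\|,\|\mathbb EZZ^T\|\}$, and let $v^2$ be the norm of the covariance matrix of all the entries. Then for an absolute constant $c_0$ and all $u\ge0$,*

$$\mathbb P\{\|Z\|>2\sigma+c_0\sqrt{\sigma v}\,(\ln N)^{3/4}+c_0vu\}\le e^{-u^2}.$$

## 3 Singular values of the blocks of preconditioned matrices

**Theorem 3.1.** *Let $B(\mathbf t)$ be Hermitian and real analytic near the cube $[0,1]^m$, and let $\beta>0$. Assume that*

*(i) on every segment that crosses the cube parallel to a coordinate axis, $B$ satisfies the assumption of Lemma 2.1;*

*(ii) at every point of the cube, $B$ has an orthonormal basis of eigenvectors $z$, each satisfying $\sum_{i=1}^m|z^H(\partial_iB)z|\ge\beta$.*

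*If $\mathbf t$ is uniform on the cube, then the expected number of eigenvalues of $B(\mathbf t)$ in an interval $\Delta$, counted with multiplicity, is at most $2m|\Delta|/\beta$.*

*Proof.* Write $w_i(\mathbf t)=\sum_{\lambda\in\Delta}\|P_\lambda(\partial_iB)P_\lambda\|_*$. The moduli of the diagonal entries of a matrix sum to at most its nuclear norm. So summing (ii) over the basis vectors with eigenvalues in $\Delta$ gives

$$\beta\cdot\#\{\text{eigenvalues in }\Delta\}\le\sum_{i=1}^mw_i(\mathbf t).$$

Integrate $w_i$ first in $t_i$. Lemma 2.1 yields $\mathbb Ew_i\le2|\Delta|$. $\square$

The next definition is designed to give (ii) without any information about the eigenvectors.

**Definition 3.1.** *A matrix $F\in\mathbb R^{N\times n}$ with rows $f_j^T$ is* $\gamma$-overlapping, *for $\gamma>0$, if $\|F\|\le1$ and*

$$\sum_{j=1}^N|f_j^Tp|\,|f_j^Tq|\ge\gamma\|p\|\,\|q\|\quad\text{for all }p,q\in\mathbb C^n.\tag{3.1}$$

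*Its* random multiplier *over $\mathbb F$ is*

$$X=I+F^T\operatorname{diag}(\theta_j)_{j=1}^N\,F.\tag{3.2}$$

*Here $\theta_j=t_j$ if $\mathbb F=\mathbb R$, and $\theta_j=t_j+t_{N+j}\sqrt{-1}$ if $\mathbb F=\mathbb C$. The $t_i$ are independent and uniform on $[0,1]$.*

We have $\operatorname{Re}(x^HXx)\ge\|x\|^2$ and $|\theta_j|\le\sqrt2$. Therefore, for all values of the parameters,

$$\|X^{-1}\|\le1,\qquad\|X\|\le3.\tag{3.3}$$

The following theorem is our main estimate.

**Theorem 3.2.** *Let $X$ be the random multiplier over $\mathbb F$ of a fixed $\gamma$-overlapping $N\times n$ matrix, and write $K=108N/\gamma$. Fix a nonsingular $A\in\mathbb F^{n\times n}$. Let either $M=X^HAX$ with $A=A^H$, or $M=AX$. Then $M$ is strongly nonsingular with probability one, and for all $y>0$,*

*a) $\mathbb E\,\#\{j:\sigma_j(M^{(k)})\le y\}\le Ky\|A^{-1}\|$ for $1\le k\le n$;*

*b) $\mathbb E\,\#\{j:\sigma_j(S_k)\ge1/y\}\le Ky\|A\|$ for $0\le k<n$.*

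*Proof.* Let $W$ be $M$ or $M^{-1}$. Let $T=V^TWV$ be a leading or trailing block of $W$, where $V$ consists of the corresponding columns of $I$. Put

$$B=T\quad\text{if }M=X^HAX,\qquad B=\begin{pmatrix}0&T\\T^H&0\end{pmatrix}\quad\text{if }M=AX.$$

By (3.3), $B$ is real analytic near the cube of the $m\le2N$ parameters $t_i$. Each derivative $\partial_iX$ equals $\omega f_jf_j^T$ for some $j$, with $\omega=1$ or $\omega=\sqrt{-1}$. We check the two assumptions of Theorem 3.1.

*Assumption (i).* On a coordinate segment we have $X=X_0+\omega tf_jf_j^T$. The Sherman–Morrison formula gives

$$X^{-1}=X_0^{-1}-\tau X_0^{-1}f_jf_j^TX_0^{-1},\qquad\tau=\frac{\omega t}{1+bt},\qquad b=\omega f_j^TX_0^{-1}f_j.$$

The denominator $1+bt=\det X/\det X_0$ does not vanish on $[0,1]$. Use these values of $\tau$ and $b$ if $W=M^{-1}$, and use $\tau=\omega t$ and $b=0$ if $W=M$.

In all four cases $B$ is a polynomial in $\tau$ and $\bar\tau$. Regard these as independent variables. When either one is fixed, $B$ is affine in the other, with a coefficient matrix of rank at most one. So $\det(B-sI)$ is a linear combination of $1$, $\tau$, $\bar\tau$, and $\tau\bar\tau$. It follows that $|1+bt|^2\det(B-sI)$ is a polynomial in $t$ of degree at most two, which proves (i).

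*Assumption (ii).* If $B=T$, take any orthonormal basis of eigenvectors $z$ over $\mathbb F$. Otherwise take an SVD of $T$ over $\mathbb F$. Its pairs $(u,v)$ of left and right singular vectors give the orthonormal basis of eigenvectors $z=(u^T,\pm v^T)^T/\sqrt2$.

Direct differentiation, using $\partial_i(X^{-1})=-X^{-1}(\partial_iX)X^{-1}$, gives

$$z^H(\partial_iB)z=\pm c\operatorname{Re}\big(\omega\,(p^Hf_j)(f_j^Tq)\big).$$

Here $c$, $p$, and $q$ do not depend on $i$ and are listed below. The last column is a lower bound $\rho$ on $\|p\|\,\|q\|$, which follows from (3.3).

| $M$ | $W$ | $c$ | $p$ | $q$ | $\rho$ |
|---|---|---|---|---|---|
| $X^HAX$ | $M$ | 2 | $AXVz$ | $Vz$ | $1/\lVert A^{-1}\rVert$ |
| $X^HAX$ | $M^{-1}$ | 2 | $X^{-H}Vz$ | $M^{-1}Vz$ | $1/(27\lVert A\rVert)$ |
| $AX$ | $M$ | 1 | $A^HVu$ | $Vv$ | $1/\lVert A^{-1}\rVert$ |
| $AX$ | $M^{-1}$ | 1 | $X^{-H}Vu$ | $M^{-1}Vv$ | $1/(9\lVert A\rVert)$ |

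Write $\zeta_j=(p^Hf_j)(f_j^Tq)$. Over $\mathbb R$ this number is real. Over $\mathbb C$ both values of $\omega$ occur, and $|\operatorname{Re}\zeta_j|+|\operatorname{Im}\zeta_j|\ge|\zeta_j|$. In either case (3.1) gives

$$\sum_i|z^H(\partial_iB)z|\ge c\sum_j|\zeta_j|\ge c\gamma\rho.$$

This is (ii) with $\beta=c\gamma\rho$.

Each singular value of $T$ in $[0,y]$ accounts for $2/c$ eigenvalues of $B$ in $[-y,y]$. Theorem 3.1 therefore yields

$$\mathbb E\,\#\{j:\sigma_j(T)\le y\}\le\frac c2\cdot\frac{4my}{c\gamma\rho}\le\frac{4Ny}{\gamma\rho}.$$

Taking $T=M^{(k)}$ proves part a), and letting $y\to0$ proves strong nonsingularity. Taking $T=(M^{-1})_{(n-k)}$ and applying (2.1) proves part b). $\square$

**Remark 3.1.** Circulant multipliers have a form similar to (3.2), with the square Fourier matrix in the role of $F$. Condition (3.1), however, requires $N\ge2n-1$. Otherwise the rows split into two sets of size less than $n$, and we can choose nonzero vectors $p$ and $q$ annihilated by the first and the second set, respectively.

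## 4 Norms and condition numbers in GENP and block GENP

Throughout this section we keep the assumptions of Theorem 3.2. Markov's inequality gives, for all $t>0$,

$$\mathbb P\{\|(M^{(k)})^{-1}\|\ge t\|A^{-1}\|\}\le K/t,\qquad\mathbb P\{\|S_k\|\ge t\|A\|\}\le K/t.\tag{4.1}$$

**Theorem 4.1.** *Let $0<\delta<1$ and $R=2Kn/\delta$. With probability at least $1-\delta$, all of the following hold.*

*a) $\|(M^{(k)})^{-1}\|\le R\|A^{-1}\|$ and $\|S_k\|\le R\|A\|$ for all $k$.*

*b) $\operatorname{cond}M^{(k)}\le9R\operatorname{cond}A$ and $\operatorname{cond}S_k\le R\operatorname{cond}A$ for all $k$.*

*c) Every diagonal block in recursive block GENP, for any choice of block sizes, has condition number at most $R^2\operatorname{cond}A$.*

*Proof.* Part a) follows by summing the $2n$ bounds (4.1) with $t=R$. Part b) follows because $\|M^{(k)}\|\le9\|A\|$ and $\|S_k^{-1}\|\le\|M^{-1}\|\le\|A^{-1}\|$.

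Every block in part c) has the form $S(M^{(h)},M^{(k)})$ with $0\le h<k\le n$ (cf. [PQZ09, Theorem 5.2]). It is a leading block of $S_h$, and by (2.1) its inverse is a trailing block of $(M^{(k)})^{-1}$. Now apply part a). $\square$

The classical backward error bound for GENP is expressed through the product of the moduli of the computed triangular factors [H02, Theorem 9.3]. For the exact factors we bound this product independently of $\operatorname{cond}A$.

**Theorem 4.2.** *Let $M=LU$, where $L$ is unit lower triangular and $U$ is upper triangular. Then for all $t>0$,*

$$\mathbb P\big\{\|\,|L|\,|U|\,\|\ge t\|A\|\big\}\le\frac{2Kn\,(3+2\ln(2n))}{t}.$$

*Proof.* Pad every $S_k$ with leading zero rows and columns to order $n$, and put $S_n=0$. The product of the $k$th column of $L$ and the $k$th row of $U$ is $S_{k-1}-S_k$. Taking moduli of the entries does not change the norm of a matrix of rank one. Hence $\|\,|L|\,|U|\,\|\le2\|A\|\sum_{k=0}^{n-1}Y_k$, where $Y_k=\|S_k\|/\|A\|$.

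Write $r=t/2$ and $Y_k'=Y_k\mathbf 1\{r/(2n)<Y_k<r\}$. Integrating (4.1) gives $\mathbb EY_k'\le K(1+\ln(2n))$. If $\sum_kY_k\ge r$, then either some $Y_k\ge r$ or $\sum_kY_k'\ge r/2$. These two events have probabilities at most $nK/r$ and $2nK(1+\ln(2n))/r$, respectively. $\square$

For $M=X^HAX$ the factorization takes the form $M=LDL^H$ with a real diagonal $D$, whose signs give the inertia of $A$. The solution of $Ax=b$ is $x=XM^{-1}X^Hb$.

## 5 Structured overlapping matrices

It remains to find a rapidly applicable $F$ with $N=O(n)$ and constant $\gamma$. We combine the stacked Hadamard transforms of Cherapanamjeri and Nelson [CN22] with Theorem 2.3. For related fast embeddings of $\ell_2$ into $\ell_1$, see [DMS22].

Fix a sufficiently large absolute constant $C_1$ and then a sufficiently large absolute constant $N_0$. Let $N$ be the least power of two with $N\ge\max\{16n,N_0\}$, and let $d=\lceil C_1\ln^3N\rceil$, so that $d\le N$.

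Let $\Omega=(h_{ic})$ consist of the first $n$ columns of the Walsh–Hadamard matrix of order $N$. Thus $h_{ic}=\pm1$ and $\Omega^T\Omega=NI$. Let $\Gamma=(g_{c\ell})$ and $\Xi=(\xi_{i\ell})$ be independent standard Gaussian matrices of sizes $n\times d$ and $N\times d$. Define

$$Z=\frac1{\sqrt{Nd}}\sum_{\ell=1}^d\operatorname{diag}(\xi_{i\ell})_{i=1}^N\;\Omega\;\operatorname{diag}(g_{c\ell})_{c=1}^n.\tag{5.1}$$

For $x\in\mathbb R^n$ write $z_{i\ell}(x)=\sum_ch_{ic}g_{c\ell}x_c$. Below, $g$ is a standard Gaussian variable.

The next lemma is a version of the uniform approximation theorem of [CN22]. We prove it for our parameters.

**Lemma 5.1.** *Let $\varphi:\mathbb R\to\mathbb R$ be 1-Lipschitz, and write $\Phi(x)=\frac1{Nd}\sum_{i,\ell}\varphi(z_{i\ell}(x))$. With probability at least $1-5N^{-10}$, every row of $\Gamma$ has norm at most $2\sqrt d$, and*

$$|\Phi(x)-\mathbb E\varphi(g)|\le\frac{13\ln N}{\sqrt d}+\frac3N\quad\text{for all unit }x\in\mathbb R^n.$$

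*Proof.* By Theorem 2.2a), the bound on the rows fails with probability at most $ne^{-d/2}\le N^{-10}$.

First fix a grid vector $x\in N^{-2}\mathbb Z^n$ with $\|x\|\le1$. Order its coordinates by decreasing modulus, breaking ties by index. For $0\le j\le J=\lceil\log_2(n+1)\rceil$, let $T_j$ consist of the first $\min\{2^j-1,n\}$ indices in this order. Let $s_j$ be the norm of the part of $x$ outside $T_j$. For $j\ge1$, let $\mu_j$ be the largest value of $|x_c|$ on $T_j\setminus T_{j-1}$.

For $j\ge2$, the $2^{j-2}$ coordinates in $T_{j-1}\setminus T_{j-2}$ all have modulus at least $\mu_j$. Hence

$$\sum_{j=1}^J2^j\mu_j^2\le6.\tag{5.2}$$

Let $\Phi_j$ be the conditional expectation of $\Phi(x)$ given the rows of $\Gamma$ indexed by $T_j$. Then $\Phi_0=\mathbb E\varphi(\|x\|g)$, $\Phi_J=\Phi(x)$, and

$$\Phi_j=\frac1{Nd}\sum_{i,\ell}\varphi_j\Big(\sum_{c\in T_j}h_{ic}g_{c\ell}x_c\Big),\qquad\varphi_j(a)=\mathbb E\varphi(a+s_jg).$$

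Each $\varphi_j$ is 1-Lipschitz. Condition on the rows in $T_{j-1}$. By the Cauchy–Schwarz inequality and $\Omega^T\Omega=NI$, the variable $\Phi_j$ is a $(\mu_j/\sqrt d)$-Lipschitz function of the rows in $T_j\setminus T_{j-1}$. Its conditional mean is $\Phi_{j-1}$. Theorem 2.2a) gives

$$\mathbb P\Big\{|\Phi_j-\Phi_{j-1}|>\mu_j\sqrt{18\cdot2^j(\ln N)/d}\Big\}\le2N^{-9\cdot2^j}.\tag{5.3}$$

This event depends on $x$ only through the ordered list $T_j$, the values of $x$ on it, and the number $s_j^2\in N^{-4}\{0,\dots,N^4\}$. So the number of distinct events for a given $j$ is at most

$$\big(n(2N^2+1)\big)^{2^j-1}(N^4+1)\le N^{4\cdot2^j}.$$

With probability at least $1-4N^{-10}$, none of the events (5.3) occurs for any $j$ or any grid vector. In that case (5.2), the Cauchy–Schwarz inequality, and $J\le\log_2N$ give, for every grid vector,

$$|\Phi(x)-\mathbb E\varphi(\|x\|g)|\le\sqrt{108J(\ln N)/d}\le13(\ln N)/\sqrt d.$$

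Finally, rounding the coordinates of a unit vector $x$ toward zero gives a grid vector $x'$ with $\|x-x'\|\le1/N$. The bound on the rows of $\Gamma$ implies $|\Phi(x)-\Phi(x')|\le2/N$. Also $|\mathbb E\varphi(\|x'\|g)-\mathbb E\varphi(g)|\le1/N$. $\square$

**Theorem 5.1.** *There are absolute constants $C_0$ and $\gamma>0$ such that $F=Z/C_0$ is $\gamma$-overlapping with probability at least $1-N^{-9}$.*

*Proof.* Take $\varphi(a)=\min\{|a|,1/20\}$. For large $C_1$ and $N_0$, the error in Lemma 5.1 is at most $0.001$. Fix a matrix $\Gamma$ that satisfies the conclusion of that lemma and has $\|\Gamma\|\le3\sqrt N$. By Theorem 2.2b), this excludes probability at most $5N^{-10}+e^{-N/2}$. Now $Z$ is a centered Gaussian matrix with independent rows.

*The norm.* The covariance matrix of row $i$ has entries $h_{ic}h_{ic'}(\Gamma\Gamma^T)_{cc'}/(Nd)$. So $v\le3/\sqrt d$ in Theorem 2.3. Furthermore,

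$$\mathbb EZ^TZ=\operatorname{diag}\big((\Gamma\Gamma^T)_{cc}/d\big)_{c=1}^n,\qquad\mathbb EZZ^T=\frac{\|\Gamma\|_F^2}{Nd}\,I,$$

and so $\sigma\le2$. Theorem 2.3 with $u=\sqrt d$ gives $\|Z\|\le C_0:=4+6c_0$, except with probability $e^{-d}$.

*One vector.* Fix a real unit vector $x$ and write $\psi_i=d^{-1}\sum_\ell\varphi(z_{i\ell}(x))$, so that $\psi_i\le0.05$. We have

$$\mathbb E\varphi(g)=\int_0^{0.05}\mathbb P\{|g|>a\}\,da\ge0.05-\frac{0.05^2}{\sqrt{2\pi}}\ge0.049.$$

The average of the $\psi_i$ is therefore at least $0.048$. Hence at most $0.08N<N/12$ indices have $\psi_i<1/40$.

The variables $\sqrt N(Zx)_i$ are independent centered Gaussians with variances $d^{-1}\sum_\ell z_{i\ell}(x)^2\ge\psi_i^2$. Let $0<\alpha<1/64$. If $\psi_i\ge1/40$, then $\mathbb P\{\sqrt N|(Zx)_i|\le2\alpha\}\le64\alpha$. This happens for $N/6$ or more of these indices with probability at most $2^N(64\alpha)^{N/6}$. Outside that event,

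$$\#\{i:\sqrt N|(Zx)_i|\le2\alpha\}<N/4.\tag{5.4}$$

*All vectors.* The real unit sphere has a net of radius $\alpha/(4C_0)$ with at most $(12C_0/\alpha)^n\le(12C_0/\alpha)^{N/16}$ points. Since $1/6>1/16$, we can fix an absolute constant $\alpha$ such that

$$(12C_0/\alpha)^{N/16}\,2^N(64\alpha)^{N/6}\le e^{-N}.$$

Then (5.4) holds on the whole net, except with probability $e^{-N}$.

Let $x$ be a real unit vector and $x'$ a nearest point of the net. Since $\|Z(x-x')\|\le\alpha/4$, at most $N/16$ coordinates of $Z(x-x')$ have modulus $\alpha/\sqrt N$ or more. So more than $2N/3$ coordinates of $Zx$ have modulus at least $\alpha/\sqrt N$.

For a complex unit vector, apply this to its real or imaginary part, whichever is longer. More than $2N/3$ coordinates of its image then have modulus at least $\alpha/\sqrt{2N}$. Two such sets of coordinates share more than $N/3$ elements. This proves (3.1) with $\gamma=\alpha^2/(6C_0^2)$.

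The excluded probabilities total at most $5N^{-10}+e^{-N/2}+e^{-d}+e^{-N}\le N^{-9}$. $\square$

**Corollary 5.1.** *There is an absolute constant $C$ such that for every $n\ge2$, with probability at least $1-n^{-9}$, the matrix $F$ of Theorem 5.1 has the following properties.*

*a) Its multiplier $X$ has $\operatorname{cond}X\le3$, and $X$ and $X^H$ can be applied to a vector in $O(n\log^4n)$ flops.*

*b) For every fixed nonsingular $A\in\mathbb F^{n\times n}$, Theorems 3.2, 4.1, and 4.2 hold with $K$ replaced by $Cn$, for $M=AX$ and, if $A=A^H$, for $M=X^HAX$. In particular (1.1) holds. These probabilities refer only to the parameters $\theta_j$.*

*Proof.* We have $N=O(n)$, and $\gamma$ is an absolute constant. By (5.1), a product of $F$ or $F^T$ with a vector takes $d=O(\log^3n)$ fast Walsh–Hadamard transforms of order $N$ and $O(Nd)$ further flops. $\square$

## 6 Lower bounds for real congruences

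Summing (1.1) over $k$ gives tail bounds of order $n^2/t$. We show that no real congruence chosen independently of the input improves this order for large $t$, even if the multiplier is dense and the input is well conditioned. The norm assumptions below fix the scale of the multiplier. By (3.3), they hold for our $X/3$ in part a) and for our $X$ in part b).

**Theorem 6.1.** *Let $n\ge16$ be a multiple of 8. There is a number $t_0(n)$ such that the following holds for every $t\ge t_0(n)$ and every random nonsingular real $n\times n$ matrix $X$. Write $M=X^TAX$.*

*a) If $\|X\|\le1$, then some fixed real symmetric $A$ with $\|A\|\le2$ and $\|A^{-1}\|\le2$ satisfies*

$$\mathbb P\{\max_k\|(M^{(k)})^{-1}\|\ge t\}\ge\frac{n^2}{300\,t}.$$

*b) If $\|X^{-1}\|\le1$, then some such $A$ satisfies $\mathbb P\{\max_k\|S_k\|\ge t\}\ge n^2/(300t)$.*

*Proof.* a) It suffices to prove the bound for a random $A$ independent of $X$. Let

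$$A=U\operatorname{diag}(I_{n/2},-I_{n/2})U^T-sI,$$

where $U$ is Haar orthogonal and $s$ is independent and uniform on $(-1/2,1/2)$. Then $\|A\|\le3/2$ and $\|A^{-1}\|\le2$.

Let $X=QR$ be the QR factorization. Then $Q^TAQ=G-sI$, where $G$ is independent of $s$ and distributed as $U\operatorname{diag}(I_{n/2},-I_{n/2})U^T$. Since $M^{(k)}=(R^{(k)})^T(G^{(k)}-sI)R^{(k)}$ and $\|R^{(k)}\|\le1$, we have

$$\|(M^{(k)})^{-1}\|\ge\|(G^{(k)}-sI)^{-1}\|.\tag{6.1}$$

Write $r=n/8-1$. Let $\Lambda$ be the set of all eigenvalues of $G^{(1)},\dots,G^{(r)}$ in $(-1/2,1/2)$.

We first show that the $r(r+1)/2$ eigenvalues of these blocks are distinct with probability one. Changing the sign of a column of $U$ does not change $G$, so we may take $U\in SO(n)$. The discriminant of the product of the $r$ characteristic polynomials is analytic on this connected group. It is therefore enough to find one point where it does not vanish.

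By the converse of Cauchy's interlacing theorem [HJ13, Section 4.3], successive bordering produces a symmetric matrix $B$ of order $n/2$ such that the eigenvalues of all its leading blocks are distinct and lie in $(-1,1)$. The matrix

$$\begin{pmatrix}B&(I-B^2)^{1/2}\\(I-B^2)^{1/2}&-B\end{pmatrix}$$

is symmetric and orthogonal with trace zero. So it is a value of $G$ with nonzero discriminant.

Next we estimate the cardinality $|\Lambda|$. The fourth moments of a uniform unit vector give $\mathbb EG_{ii}^2=2/(n+2)$. The rows of $G$ are unit vectors, and so by symmetry $\mathbb EG_{ij}^2=n/((n+2)(n-1))\le1/n$ for $i\ne j$. Hence $\mathbb E\|G^{(k)}\|_F^2\le k(k+1)/n\le k/8$ for $k\le r$. At most $4\|G^{(k)}\|_F^2$ eigenvalues of $G^{(k)}$ have modulus $1/2$ or more. Therefore

$$\mathbb E|\Lambda|\ge\sum_{k=1}^r\frac k2\ge\frac{n^2}{512}.$$

For fixed $G$ and all large $t$, we have $t\,\mathbb P\{\operatorname{dist}(s,\Lambda)\le1/t\mid G\}=2|\Lambda|$. Fatou's lemma gives

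$$\liminf_{t\to\infty}\,t\,\mathbb P\{\operatorname{dist}(s,\Lambda)\le1/t\}\ge\frac{n^2}{256}.$$

This probability does not depend on the distribution of $X$. Together with (6.1), this proves part a).

b) Let $J$ be the reversal permutation matrix. Apply part a) to the multiplier $Y=X^{-T}J$, and denote the resulting input by $A^{-1}$. Then $Y^TA^{-1}Y=JM^{-1}J$. By (2.1), the inverses of its leading blocks have the norms $\|S_k\|$, $0\le k<n$. $\square$

## References

[APSSS17] M. Aizenman, R. Peled, J. Schenker, M. Shamis, S. Sodin, Matrix Regularizing Effects of Gaussian Perturbations, *Commun. Contemp. Math.*, **19**, 2017.

[BBD12] M. Baboulin, D. Becker, J. Dongarra, A Parallel Tiled Solver for Dense Symmetric Indefinite Systems on Multicore Architectures, *Proc. IPDPS*, 2012 (LAPACK Working Note 261).

[BBH23] A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix Concentration Inequalities and Free Probability, *Invent. Math.*, **234**, 2023. Numbering as in arXiv:2108.06312.

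[BK77] J. R. Bunch, L. Kaufman, Some Stable Methods for Calculating Inertia and Solving Symmetric Linear Systems, *Math. Comp.*, **31**, 163–179, 1977.

[CDDR26] S. Chenakkod, M. Dereziński, X. Dong, M. Rudelson, Well-Conditioned Oblivious Perturbations in Linear Space, arXiv:2604.23193, 2026.

[CN22] Y. Cherapanamjeri, J. Nelson, Uniform Approximations for Randomized Hadamard Transforms with Applications, *Proc. STOC*, 2022.

[DGR23] J. Demmel, L. Grigori, A. Rusciano, An Improved Analysis and Unified Perspective on Deterministic and Randomized Low-Rank Matrix Approximation, *SIAM J. Matrix Anal. Appl.*, **44**, 2023.

[DMS22] S. Dirksen, S. Mendelson, A. Stollenwerk, Fast Metric Embedding into the Hamming Cube, arXiv:2204.04109, 2022.

[DS01] K. R. Davidson, S. J. Szarek, Local Operator Theory, Random Matrices and Banach Spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, 2001.

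[EM14] Y. C. Eldar, S. Mendelson, Phase Retrieval: Stability and Recovery Guarantees, *Appl. Comput. Harmon. Anal.*, **36**, 473–494, 2014.

[H02] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, second edition, SIAM, 2002.

[HJ13] R. A. Horn, C. R. Johnson, *Matrix Analysis*, second edition, Cambridge University Press, 2013.

[K77] B. S. Kashin, Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions, *Izv. Akad. Nauk SSSR Ser. Mat.*, **41**, 334–351, 1977.

[K80] T. Kato, *Perturbation Theory for Linear Operators*, second edition, Springer, 1980.

[K95] F. Klopp, Localization for Some Continuous Random Schrödinger Operators, *Comm. Math. Phys.*, **167**, 553–569, 1995.

[P95] D. S. Parker, Random Butterfly Transformations with Applications in Computational Linear Algebra, Technical Report CSD-950023, UCLA, 1995.

[PQY15] V. Y. Pan, G. Qian, X. Yan, Random Multipliers Numerically Stabilize Gaussian and Block Gaussian Elimination: Proofs and an Extension to Low-Rank Approximation, *Linear Algebra Appl.*, **481**, 202–234, 2015.

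[PQZ09] V. Y. Pan, G. Qian, A.-L. Zheng, Randomized Preconditioning versus Pivoting, Technical Report TR-2009010, CUNY Graduate Center, 2009.

[PZ17] V. Y. Pan, L. Zhao, Numerically Safe Gaussian Elimination with No Pivoting, *Linear Algebra Appl.*, **527**, 349–383, 2017.

[S25] R. Shah, The Pseudospectrum of Random Compressions of Matrices, arXiv:2501.01418, 2025.

[SST06] A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed Analysis of the Condition Numbers and Growth Factors of Matrices, *SIAM J. Matrix Anal. Appl.*, **28**, 446–476, 2006.

[U26] J. Urschel, On the Growth Factor of Random Matrices, arXiv:2610.06785, 2026.

[W81] F. Wegner, Bounds on the Density of States in Disordered Systems, *Z. Phys. B*, **44**, 9–15, 1981.
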